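# Separating the Trend of a Regression Function from Its Jumps: Minimax Rates Without Conditions on Sizes or Spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In equally spaced fixed-design regression, let the regression function be the sum of a trend in a known Hölder ball of order $s$ and a step function with at most $p$ jumps. The locations, sizes and spacings of the jumps are arbitrary and unknown. For Gaussian errors, $s>1$ and every $p\ge1$, the minimax rate for estimating the trend in the supremum norm is shown to be

$$\min\Big\{1,\ p\Big(\frac{\log n}{n}\Big)^{\gamma}+\Big(\frac{p^3}{n\log 2p}\Big)^{\gamma}\Big\},\qquad \gamma=\frac{s}{2s+1}.$$

The same formula holds for $s\le1$ when $p\le n^a$ with $a<\gamma$. A kernel-type estimator attains this rate without knowing $p$, for all iid centered errors with a bounded moment of order greater than $\max(3,2+1/s)$. For every $s\ge1$, uniformly consistent estimation of the trend is possible if and only if $p=o((n\log n)^{1/3})$. The threshold is unchanged if the trend is known to be linear.

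*Key words and phrases.* Nonparametric regression, jump point, trend, minimax rate, deconvolving kernel, moment matching.

## 1. Introduction

A long record of measurements often changes both gradually and abruptly, and we want to know how much of the total change is of each kind. Sales follow an underlying trend and also respond to advertising campaigns. A temperature record reflects the climate and also each relocation of the station [Lindau and Venema (2018)]. A geodetic record reflects ground motion and also each change of equipment [Williams (2003)]. The errors made at individual jumps accumulate in the estimated trend, and jumps that are too small or too close together to be found contribute as well.

Wu and Chu (1993) write the regression function as $m=r+\psi$, where $r$ is continuous and $\psi$ is a step function. For Lipschitz $r$ and a fixed number of separated jumps, they estimate each jump size at nearly the rate $n^{-1/3}$, after which $r$ can be recovered by subtraction. For related estimators, see Yin (1988) and Müller (1992). For optimal rates at isolated jumps, see Raimondo (1998), Spokoiny (1998) and Goldenshluger, Tsybakov and Zeevi (2006). Wu and Zhou (2019) let the number of jumps grow and their sizes shrink, under lower bounds on sizes and spacings that make every jump detectable. Vinas and Amini (2023) recover a decomposition into smooth and step parts when the steps are large relative to the modulus of continuity of the smooth part.

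Some quantities can be estimated without finding the jumps. Examples are $m$ itself [Boysen et al. (2009)] and the sum of the squared jump sizes [Müller and Stadtmüller (1999)]. Neither gives the decomposition of $m$. To our knowledge, the best possible accuracy for $r$ has not been determined when only the number of jumps is restricted.

In this paper we determine it. With no jumps, the rate in the supremum norm is $\delta=(\log n/n)^{\gamma}$ [Stone (1982)], so one might expect $p$ jumps to cost $p\delta$. For Lipschitz trends and $p\le n^a$, $a<1/3$, this is the exact rate, and no pooling of evidence across jumps improves it. For smoother trends it is too optimistic by a power of $p$. Once $p$ exceeds a certain power of $\log n$, the jumps have the effect of replacing $n$ by $n(\log p)/p^3$ in the classical rate $n^{-\gamma}$. As a result, the number of jumps that can be tolerated is the same for a straight line as for a general Lipschitz trend.

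Several tools come from earlier work. Our local criterion uses the deconvolving kernel of Stefanski and Carroll (1990). The logarithmic gain from Fourier methods under mean-shift contamination is due to Cai and Jin (2010) and Kotekal and Gao (2024). The latter result, applied to slopes on short cells, already yields an upper bound for a linear trend with Gaussian errors. Its lower bound does not transfer, because we observe more than these slopes. Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Jacod and Reiss (2014) obtain lower bounds by perturbing a Lévy measure, and Polyanskiy and Wu (2019) develop the use of duality and analytic continuation. The new ingredients here are a way of combining local slopes across scales, and two constructions that disguise trend as jumps and jumps as trend.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 contains the proofs.

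## 2. Regression settings and the proposed estimator

We observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$

where

$$m=r+\psi,\qquad r(0)=0,\qquad \psi(x)=d_0+\sum_{j=1}^p d_j I_{[t_j,1]}(x).$$

The number $p\ge0$, the points $t_j\in(0,1]$ and the real numbers $d_j$ are unknown and may depend on $n$.

Fix $s>0$ and $L>0$, and put $q=\lceil s\rceil-1$. Let $\mathcal H(s,L)$ consist of the functions $r$ on $[0,1]$ with $r(0)=0$ and

$$\|r^{(j)}\|_\infty\le L\quad(1\le j\le q),\qquad |r^{(q)}(x)-r^{(q)}(y)|\le L|x-y|^{s-q}.$$

Let $\gamma=s/(2s+1)$ and $\delta=(\log n/n)^\gamma$. Let $h=2^{-k^*}$ be the largest power of 2 not exceeding $(\log n/n)^{1/(2s+1)}$. Then $h^s\asymp\delta$ and $nh\delta^2\asymp\log n$. We write $\operatorname{clip}(y;a,b)$ for the point of $[a-b,a+b]$ nearest to $y$.

The estimator has three steps and uses constants $\kappa,C_1,C_2$, which are chosen in the proofs. The first two steps produce an estimate $f$ of $r'$. For $s\le1$ they are omitted and $f=0$.

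*Step 1: local slopes.* Let $I=((b-1)H,bH]\subset(0,1]$ be a dyadic interval of length $H=2^{-k}$, where $0\le k\le k^*$. Put

$$\lambda(x)=\log(1+x/\log n),$$

and let $M=M(H)$ be the least integer $M\ge8q$ with

$$M^3/\lambda(M)\ge nH^{2s+1}.\tag{2.1}$$

Take $M$ consecutive cells in $I$, each consisting of $2w$ design points, where $w=\lfloor nH/(4M)\rfloor$. For cell $i$ and a continuous function $Q$, define

$$Z_i=\frac n{w^2}\sum_j(Y_{j+w}-Y_j),\qquad \bar Q_i=\frac n{w^2}\sum_j\int_{x_j}^{x_{j+w}}Q,$$

where $j$ runs over the first half of the cell. Thus $Z_i$ is a rescaled difference of one-sided averages, as in Wu and Chu (1993), and $\bar Q_i$ is a weighted average of $Q$ over the cell. The variance of $Z_i$ is $\sigma^2v^2$, where $\sigma^2$ is the error variance and $v^2=2n^2/w^3$.

If the cell contains no jump, then $EZ_i$ is the corresponding average of $r'$. Otherwise $EZ_i$ is arbitrary. We therefore look for a polynomial that agrees with most of the means $EZ_i$. Put

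$$\hat\sigma^2=\frac1{2(n-1)}\sum_{i=1}^{n-1}\min\{(Y_{i+1}-Y_i)^2,n^{1/2}\},$$

$$W(z)=\int_0^1\exp(u^2\Omega^2\hat\sigma^2v^2/2)\cos(u\Omega z)\,du,\qquad \Omega=\kappa H^{1-s}.$$

Let $\mathcal Q_I$ be the set of polynomials $\sum_{j<q}c_j(x-bH)^j$ with $c_j\in[-L,L]\cap n^{-1}\mathbb Z$. Let $\hat Q_I$ maximize

$$T(Q)=M^{-1}\sum_{i=1}^M W(Z_i-\bar Q_i)$$

over $\mathcal Q_I$.

*Step 2: combining scales.* The fit $\hat Q_I$ may fail on a short interval that holds many jumps. We therefore limit how far each scale can revise the preceding one. Put $f_{-1}=0$ and, for $x$ in a dyadic interval $I$ of length $2^{-k}$,

$$f_k(x)=\operatorname{clip}\big(\hat Q_I(x);\,f_{k-1}(x),\,C_12^{-k(s-1)}\big).$$

Set $f=f_{k^*}$.

*Step 3: integration.* Integrating $f$ would accumulate errors even where there are no jumps, whereas the errors in increments of a linear smoother telescope. We use such increments, with $f$ as a safeguard. Let $u_b=bh$. Let $\hat m(u_b)$ be the value at $u_b$ of the least squares polynomial of degree $q$ fitted to the observations within distance $h$ of $u_b$. Put

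$$D_b=\operatorname{clip}\Big(\hat m(u_b)-\hat m(u_{b-1});\ \int_{u_{b-1}}^{u_b}f,\ C_2\delta\Big).$$

For $x\in[0,1]$ with $u_b\le x<u_{b+1}$, define

$$\hat r(x)=\operatorname{clip}\Big(\sum_{j=1}^bD_j+\int_{u_b}^xf;\ 0,\ L\Big).$$

The estimator does not involve $p$. For fixed $s$ it can be computed in time polynomial in $n$.

## 3. Results

We use two assumptions.

(A.1) The trend $r$ belongs to $\mathcal H(s,L)$.

(A.2) The errors are iid with mean 0, and $E|\varepsilon_1|^l\le\mu$ for some $l>\max(3,2+1/s)$.

The constants $s,L,l,\mu$ are known. The error distribution, including its variance, is not. For $p\ge1$, put

$$R_n(p)=\min\Big\{1,\ p\delta+\Big(\frac{p^3}{n\log2p}\Big)^\gamma\Big\},$$

and let $R_n(0)=R_n(1)$. Let $\mathcal M(P)$ be the set of pairs $(r,\psi)$ with $r\in\mathcal H(s,L)$ and $p\le P$.

Theorem 1 gives the upper bound, and Theorem 2 shows that it cannot be improved even for the single number $r(1)$. Theorem 3 gives the threshold for consistency.

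**Theorem 1.** *Let $s>0$. There are constants $\kappa,C_1,C_2,C$, depending only on $s,L,l,\mu$, such that*

$$\Pr\big(\|\hat r-r\|_\infty>CR_n(p)\big)\to0.$$

*The convergence is uniform over all $p$, all step functions with $p$ jumps, and all trends and error distributions satisfying* (A.1) *and* (A.2).

**Theorem 2.** *Let the errors be $N(0,\sigma^2)$, with $\sigma>0$ fixed and known. Suppose that either*

(i) *$s>1$ and $P\ge1$; or*

(ii) *$s\le1$ and $1\le P\le n^a$, for a fixed $a<\gamma$.*

*There are $c>0$ and $n_0$, not depending on $P$, such that for $n\ge n_0$ every estimator $\tilde r$ satisfies*

$$\sup_{\mathcal M(P)}\Pr\big(|\tilde r(1)-r(1)|\ge cR_n(P)\big)\ge c.$$

**Theorem 3.** *Let $s\ge1$. If $P_n=o((n\log n)^{1/3})$, then under* (A.2) *there is an estimator of $r$ that is consistent in the supremum norm, uniformly over $\mathcal M(P_n)$. Otherwise, for Gaussian errors of fixed positive variance, no estimator of $r(1)$ is uniformly consistent, even on the part of $\mathcal M(P_n)$ where $r$ is linear.*

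**Remark 1 (The two terms of the rate).** For $s\le1$ the term $p\delta$ dominates. For $s>1$ the second term takes over when $p$ is of order $(\log n\log\log n)^{s/(s-1)}$. For example, let $s=2$ and $p=n^{1/4}$. Apart from logarithms, $p\delta$ is $n^{-3/20}$, while the minimax rate is $n^{-1/10}$.

**Remark 2 (The effect of spacing).** Inequality (4.4) below bounds the error in terms of the actual configuration of jumps. Suppose that $s>1$ and that the jump points are at least $h$ apart. By (2.1), $M(H)^3\ge c(H/h)^{2s+1}$, while an interval of length $H$ holds at most $H/h+1$ jumps. Hence all intervals in the sum in (4.4) have length $O(h)$, and the same estimator has error $O((p+1)\delta)$. The second term of the rate is thus caused by closely spaced jumps.

**Remark 3 (Known jump points).** Let $s>1$ and suppose that the $t_j$ are given. Divide $[0,1]$ into cells of length $g$, discard those containing a jump, and sum $gZ_i$ over the remaining cells to the left of $x$. The bias is $O(Pg+g^{\min(1,s-1)})$ and the variance is $O(1/(ng^2))$. So $P=o(n^{1/2})$ suffices for consistency. By Theorem 3, not knowing the jump points reduces the tolerable number of jumps by a power of $n$.

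**Remark 4 (Scope).** For $s\le1$ and $P=n^{\gamma-o(1)}$, we do not determine the exact rate. Theorem 3 shows that the formula $R_n$ does not hold throughout that range when $s=1$. We also do not treat unknown $s$ or $L$, and the constants have not been tuned for practical use.

## 4. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $p$ or $m$, and $n$ is taken sufficiently large. "With high probability" means with probability tending to 1, uniformly as in Theorem 1. Vector norms are Euclidean, and $\operatorname{sinc}z=(\sin z)/z$.

**Lemma 1.** *Assume* (A.1) *and* (A.2), *and let $\beta=\min(\gamma,1/3)$.*

(a) *Consider at most $n^D$ vectors $a$ with $\|a\|\le1$ and $\max_i|a_i|\le n^{-\beta}\log n$. With high probability, all of them satisfy $|\langle a,\varepsilon\rangle|\le C(D)\sqrt{\log n}$.*

(b) *If $s\ge1$ and $p\le n^{2/5}$, then $|\hat\sigma^2-\sigma^2|\le n^{-1/20}$ with high probability.*

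(c) *If $\max_j|a_j|$ is sufficiently small, then $Ee^{\mathrm i\langle a,\varepsilon\rangle}=\exp\{-\sigma^2\|a\|^2/2+O(\sum_j|a_j|^3)\}$.*

*Proof.* For (a), choose $l'\in(1/\beta,l)$ and truncate the errors at $n^{1/l'}$. With high probability no error is changed. Truncation shifts the mean of $\langle a,\varepsilon\rangle$ by at most $\mu n^{1/2-(l-1)/l'}=o(1)$. Each truncated summand is bounded by a negative power of $n$. Bernstein's inequality and a union bound give the result.

For (b), the differences that straddle a jump contribute $O(pn^{-1/2})=O(n^{-1/10})$. Each remaining summand has mean $2\sigma^2+O(n^{-1/4})$ and variance $O(n^{1/2})$. The summands are 1-dependent, so Chebyshev's inequality applies.

Part (c) follows from $\log Ee^{\mathrm it\varepsilon_1}=-\sigma^2t^2/2+O(|t|^3)$. □

For $s>1$, call a dyadic interval of length $H\ge h$ *crowded* if it contains more than $M(H)/20$ jump points. For $s\le1$, no interval is called crowded.

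**Lemma 2.** *Assume* (A.1) *and* (A.2), *with $s>1$ and $p\le n^{2/5}$. If $\kappa$ is small enough, then with high probability every uncrowded dyadic interval $I$ of length at least $h$ satisfies*

$$\sup_I|\hat Q_I-r'|\le C_0|I|^{s-1}.$$

*Proof.* The function $x^3/\lambda(x)$ is increasing, and $nH^{2s+1}\ge c\log n$. The minimality of $M$ therefore gives $M^3/\lambda(M)\asymp nH^{2s+1}$. It follows that

$$M\le C(n\log n)^{1/3},\qquad w^3\ge cn^2/\log n,\qquad \Omega^2v^2\asymp\kappa^2\lambda(M).\tag{4.1}$$

Put $T_0(Q)=M^{-1}\sum_i\operatorname{sinc}(\Omega(EZ_i-\bar Q_i))$. We first show that, with high probability,

$$|T(Q)-T_0(Q)|\le1/50\quad\text{for all }I\text{ and all }Q\in\mathcal Q_I.\tag{4.2}$$

There are at most $n^C$ such pairs. Take $\kappa$ so small that $\Omega^2(\sigma^2+1)v^2/2\le\lambda(M)/40$, and let $A$ be a large constant.

Suppose that $M>A\log n$. By Lemma 1(b), replacing $\hat\sigma$ by $\sigma$ changes $W$ uniformly by at most $Cn^{1/40-1/20}\log n=o(1)$. Make this replacement. By Lemma 1(c) and (4.1),

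$$ET(Q)=T_0(Q)+O\big((\Omega v)^3w^{-1/2}\big)=T_0(Q)+o(1).$$

The terms $W(Z_i-\bar Q_i)$ are now independent and bounded by $(1+M/\log n)^{1/40}$. Hoeffding's inequality gives

$$\Pr\big(|T(Q)-ET(Q)|>1/100\big)\le2n^{-c\sqrt A}.$$

Fix $A$, independently of $\kappa$, so that the union bound tends to 0.

Now suppose that $M\le A\log n$, and let $\xi_i=Z_i-EZ_i$. The average $M^{-1}\sum_i|\xi_i|$ is the maximum of $2^M\le n^A$ linear forms in the errors, each with coefficient norm $v/\sqrt M$. By Lemma 1(a), (4.1) and $\lambda(M)\le M/\log n$, with high probability

$$\Omega M^{-1}\sum_i|\xi_i|\le C(A)\kappa$$

for all such $I$. Also $|W(z)-\operatorname{sinc}(\Omega z)|\le(1+A)^{C\kappa^2}-1$, and sinc is 1-Lipschitz. Decreasing $\kappa$ proves (4.2).

Let $I$ be uncrowded. Rounding the coefficients of the Taylor polynomial of $r'$ gives $Q^0\in\mathcal Q_I$ with $\sup_I|Q^0-r'|\le(L+1)H^{s-1}$. At least $19M/20$ cells contain no jump, and for these cells $\Omega|EZ_i-\bar Q^0_i|\le\kappa(L+1)$. For small $\kappa$ this gives $T_0(Q^0)\ge0.89$. By (4.2), $T_0(\hat Q_I)\ge0.85$.

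Since $\operatorname{sinc}z\le1/2$ for $|z|\ge2$, the cell average of $\hat Q_I$ is within $2/\Omega$ of $EZ_i$ in at least $0.7M$ cells. Hence in at least $M/2$ cells the average of $\hat Q_I-Q^0$ is at most $CH^{s-1}$ in absolute value. Each of these cells spans a point at which $|\hat Q_I-Q^0|\le CH^{s-1}$. As $M\ge8q$, we can select $q$ such points with mutual distances at least $cH$. Lagrange interpolation extends the bound to all of $I$. □

**Proof of Theorem 1.** We always have $\|\hat r-r\|_\infty\le2L$, and $R_n(p)=1$ for $p>n^{2/5}$. So assume $p\le n^{2/5}$.

The weights of $\hat m(u_b)$ are $O(1/(nh))$ and reproduce polynomials of degree $q$ [Tsybakov (2009), Section 1.6]. By Lemma 1(a), with high probability

$$|\hat m(u_b)-m(u_b)|\le C\delta\tag{4.3}$$

at every $u_b$ with no jump point within distance $h$. We work on this event and, if $s>1$, on the event of Lemma 2.

Let $s>1$ and take $C_1=(1+2^{s-1})C_0+L$. If an interval $I$ of length $2^{-k}$ and all its dyadic ancestors are uncrowded, induction shows that $f_k=\hat Q_I$ on $I$. If instead $I$ is a maximal crowded interval, then $|f_{k-1}-r'|\le C|I|^{s-1}$ on $I$. All later revisions total at most $C_1\sum_{j\ge k}2^{-j(s-1)}$. Thus $|f-r'|\le C|I|^{s-1}$ on every maximal crowded interval $I$.

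Now let $s>0$ be arbitrary. Write $I_b=(u_{b-1},u_b]$ and

$$e_b=\sup_{x,y\in I_b}\Big|r(y)-r(x)-\int_x^yf\Big|.$$

If $I_b$ lies in no crowded interval, then $e_b\le C\delta$. If it lies in a maximal crowded interval $I$, then $e_b+\delta\le Ch|I|^{s-1}$.

Call $b$ *regular* if $I_b$ lies in no crowded interval and has no jump point within distance $h$. By (4.3), we can choose $C_2$ so that the clipping in $D_b$ is inactive for every regular $b$. Over any run of consecutive regular indices, the errors $D_b-r(u_b)+r(u_{b-1})$ then telescope to at most $C\delta$. At an irregular index the error is at most $C_2\delta+e_b$.

The number of maximal runs is at most one more than the number of irregular indices. Each jump point is within distance $h$ of at most four intervals $I_b$. Therefore

$$\|\hat r-r\|_\infty\le C(p+1)\delta+C\sum_{I\text{ maximal crowded}}|I|^s.\tag{4.4}$$

This completes the proof for $s\le1$.

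For $s>1$, put $\Phi(x)=(x^3/(n\lambda(x)))^\gamma$. If a crowded interval $I$ contains $p_I$ jump points, then $M<20p_I$, and (2.1) gives $|I|^s\le C\Phi(p_I)$.

For $1\le x\le\log n$ we have $\lambda(x)\ge cx/\log n$, so $\Phi(x)\le Cx^{2\gamma}\delta\le Cx\delta$. For $\log n\le x\le p$ we have $\lambda(p)/\lambda(x)\le1+C\log(p/x)$. Since $3\gamma>1$, this gives $\Phi(x)/x\le C\Phi(p)/p$. The maximal crowded intervals are disjoint, so the sum in (4.4) is at most $C(p\delta+\Phi(p))$.

It remains to bound $\Phi(p)$ for $p\ge\log n$. If $p\le(\log n)^{s/(s-1)}$, then $\Phi(p)\le Cp\cdot p^{3\gamma-1}n^{-\gamma}\le Cp\delta$. For larger $p$ we have $\lambda(p)\ge s^{-1}\log p$, and so $\Phi(p)\le C(p^3/(n\log2p))^\gamma$. □

For the lower bounds we take $\sigma=1$, by rescaling, and identify a function with its vector of values at the design points. Let $\mathcal N$ be the standard Gaussian measure. Let

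$$\Lambda_y(X)=\exp\Big(\sum_iy_iX_i-\tfrac12\sum_iy_i^2\Big)$$

be the likelihood ratio for the mean vector $y$. The first construction hides a trend among closely spaced jumps.

**Lemma 3.** *Let $s\ge1$ and $P\ge2$, and put $\tau=\min\{1,P^3/(n\log2P)\}$. Every estimator of $r(1)$ has error at least $c\tau^\gamma$, with probability at least $0.4$, at some member of $\mathcal M(P)$. If $r$ is restricted to be linear, the same holds with $c\tau^{1/2}$.*

*Proof.* By monotonicity we may assume $P\le\lceil(n\log n)^{1/3}\rceil$. Put $H=\tau^{1/(2s+1)}$ and $\rho=c_1H^s$. Let $r_1(x)=\rho S(x/H)$, where $S$ is smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. In the linear case take instead $H=1$, $\rho=c_1\tau^{1/2}$ and $r_1(x)=\rho x$. In both cases $r_1\in\mathcal H(s,L)$ for small $c_1$, and $\rho^2H=c_1^2\tau$.

Divide $[0,H)$ into $M=\lfloor P/2\rfloor$ half-open cells of length $g=H/M$. Note that $ng\ge1$. For $u\in[0,H)$, let $y_u$ be the indicator of the part of the cell of $u$ that lies at or to the right of $u$. Then $\|y_u\|^2\le2ng$, and

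$$z(x):=\int y_u(x)\,dr_1(u)=r_1(x)-r_1\big(\min\{H,g\lfloor x/g\rfloor\}\big).$$

So $z$ is $r_1$ plus a step function with at most $M$ jumps.

Put $K=\lceil\log_2 2P\rceil$ and $\theta^2=K/(8eng)$. Bernstein's inequality for polynomials states that $|Q'(0)|\le(K/\theta)\sup_{[-\theta,\theta]}|Q|$ when $Q$ has degree at most $K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-\theta,\theta]$ with total variation $\|\nu\|\le K/\theta$ and

$$\int t\,d\nu=1,\qquad\int t^k\,d\nu=0\quad(2\le k\le K).$$

For small $c_1$,

$$\rho\|\nu\|\le\rho\,(8eKnH/M)^{1/2}\le Cc_1P\le P/100.\tag{4.5}$$

Define two priors.

- Under the first, $m=\sum ty_u$, summed over the points $(t,u)$ of a Poisson process with intensity $\nu_+\otimes dr_1$. The trend is 0.
- Under the second, $m=z+\sum ty_u$, with intensity $\nu_-\otimes dr_1$. The trend is $r_1$.

Each Poisson point adds at most two jumps. By (4.5) and Markov's inequality, each prior gives $\mathcal M(P)$ probability at least $0.96$.

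Write the characteristic functions of the two marginal laws of the data as $\exp(-\|\xi\|^2/2+\Psi_j(\xi))$, $j=0,1$. Here

$$\Psi_0(\xi)-\Psi_1(\xi)=\int\Big[\int(e^{\mathrm it\langle\xi,y_u\rangle}-1)\,d\nu(t)-\mathrm i\langle\xi,y_u\rangle\Big]dr_1(u).$$

The difference of the characteristic functions is

$$\int_0^1e^{\alpha\Psi_0+(1-\alpha)\Psi_1}\,d\alpha\ \cdot\ (\Psi_0-\Psi_1)e^{-\|\xi\|^2/2}.$$

The first factor is the characteristic function of a probability measure, namely a mixture of shifted compound Poisson laws. The second is the Fourier transform of the signed measure with $\mathcal N$-density $\int B_u\,dr_1(u)$, where

$$B_u(X)=\int(\Lambda_{ty_u}(X)-1)\,d\nu(t)-\langle y_u,X\rangle.$$

Convolution with a probability measure does not increase total variation. So the $L^1$ distance between the two marginal laws is at most $\rho\sup_u\|B_u\|_{L^2(\mathcal N)}$.

In the Hermite expansion of $\Lambda_{ty}$ in powers of $t$, the coefficients are orthogonal and the $k$th has squared norm $\|y\|^{2k}/k!$. All terms of order at most $K$ cancel in $B_u$. Hence

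$$\|B_u\|^2_{L^2(\mathcal N)}\le\|\nu\|^2\sum_{k>K}\frac{(K/(4e))^k}{k!}\le\|\nu\|^24^{-K}.$$

By (4.5), the $L^1$ distance is at most $0.01$. The values of $r(1)$ under the two priors differ by $\rho$. Testing whether an estimator exceeds $\rho/2$ proves the lemma. □

The second construction gives the term $P\delta$. Scattering $P$ jumps at random and comparing with $m=0$ works only for small $P$, since for large $P$ their combined effect is detectable. We show that this effect can be imitated by a smooth function together with far fewer jumps, whose sizes sum to zero.

Let $w=\lceil nh\rceil$ and $g=w/n$. Consider a cell of length $2g$ centered midway between two design points, and use its center as the origin. Let $\chi$ be a smooth even function with values in $[0,1]$, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. Put

$$\zeta(x)=\delta\operatorname{sign}(x)\chi(x/g),\qquad \zeta_j(x)=\delta\operatorname{sign}(x)\{\chi(2^jx/g)-\chi(2^{j+1}x/g)\},$$

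for $0\le j\le\lceil\log_2w\rceil$. Each $\zeta_j$ is smooth, and $\zeta=\sum_j\zeta_j$ at the design points. At most $4nx$ design points lie within distance $x$ of the origin, so

$$\|\zeta_j\|\le C2^{-j/2}\sqrt{\log n}.$$

The functions $2^{-js}\zeta_j$ have uniformly bounded Hölder norms of order $s$. Define two subsets of $\mathbb R^{2w}$:

$$\mathcal A=\Big\{\sum_ja_j2^{j/2}\zeta_j:\sum_j|a_j|\le1\Big\},\qquad \mathcal B=\Big\{c_0\sum_ja_j2^{-js}\zeta_j:\sum_j|a_j|\le1\Big\}.$$

Take $c_0$ so small that any sum of functions of the second form, placed in disjoint cells, belongs to $\mathcal H(s,L/2)$.

For $y\in\mathbb R^{2w}$, let $J(y)$ be one plus the number of changes of value in the sequence $0,y_1,\dots,y_{2w},0$. Given $\alpha>0$, define the *cost* $\omega(y)$ to be $n^{-\alpha}$ if $y\in\mathcal B$, and $J(y)$ otherwise.

**Lemma 4.** *For each $\alpha>0$ there are $\eta,c_2>0$ with the following property. For $0<c\le c_2$ and large $n$, there is a finitely supported signed measure $\nu$ on $\mathbb R^{2w}$ such that*

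$$\int\omega\,d|\nu|\le2n^{-\eta},\qquad \Big\|\Lambda_{c\zeta}-\int\Lambda_y\,d\nu(y)\Big\|_{L^2(\mathcal N)}\le\frac1n.$$

*Proof.* For real $G\in L^2(\mathcal N)$, put $F(y)=\int G\Lambda_y\,d\mathcal N$. We show that

$$\|G\|_{L^2(\mathcal N)}\le n\ \text{ and }\ |F|\le\omega\text{ on }\mathbb R^{2w}\quad\Longrightarrow\quad|F(c\zeta)|\le2n^{-\eta}.\tag{4.6}$$

By the bipolar theorem, $\Lambda_{c\zeta}/(2n^{-\eta})$ then lies in the closed absolutely convex hull of the functions $\Lambda_y/\omega(y)$ and the ball of radius $1/n$. Approximating it within $1/n$ by a finite combination gives the lemma.

Assume the left side of (4.6). The function $F$ is entire on $\mathbb C^{2w}$, and the Cauchy–Schwarz inequality gives $|F(y)|\le ne^{\|y\|^2/2}$. We use the following form of the two-constants theorem. If $\phi$ is analytic on the closed unit disc, with $|\phi|\le U$ there and $|\phi|\le V\le U$ on $[-1,1]$, then

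$$|\phi(z)|\le V(U/V)^{2|z|}.\tag{4.7}$$

Indeed, in either half-disc the harmonic measure of the arc, seen from $z$, is at most $(4/\pi)\arctan|z|$.

*A Lipschitz bound.* Let $y\ne y'$ have norms $O(\sqrt{\log n})$. For $y''$ on the segment joining them, put

$$\phi(z)=F\big(y''+z(y-y')/\|y-y'\|\big).$$

Then $|\phi|\le J(y)+J(y')$ on the real line, and $|\phi|\le n^C$ on the unit disc. By (4.7) and Cauchy's estimate on the circle $|z|=1/\log n$,

$$|F(y)-F(y')|\le C\{J(y)+J(y')\}(\log n)\|y-y'\|.\tag{4.8}$$

*A bound on $\mathcal A$.* Let $y\in\mathcal A$. Form $y^{(i)}$ by dividing $[-2^{-j}g,2^{-j}g]$ into $2^i$ equal pieces, for each $j$, and replacing $\zeta_j$ on each piece by one of its values there. This changes $\zeta_j$ by at most $C\delta2^{-i}$. Hence

$$\|y-y^{(i)}\|\le C2^{-i}\sqrt{\log n},\qquad J(y^{(i)})\le C2^i\log n.$$

Apply (4.8) along the chain $0,y^{(0)},y^{(1)},\dots,y^{(\lceil\log_2n\rceil)},y$, using $J(y)\le n+2$ at the last link. Each link contributes $O((\log n)^{5/2})$. Thus $|F|\le(\log n)^4$ on $\mathcal A$.

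*Interpolation between $\mathcal A$ and $\mathcal B$.* Put $\vartheta=1/(4s+2)$ and $\eta=\alpha\vartheta/2$. Apply (4.7) to $z\mapsto F(zy)$, again with $U=n^C$. There is a constant $z_0>0$ such that, for $|z|\le z_0$,

$$|F(zy)|\le n^\eta\quad(y\in\mathcal A),\qquad |F(zy)|\le n^{\eta-\alpha}\quad(y\in\mathcal B).$$

Write $F(y)=\sum_kF_k(y,\dots,y)$, where $F_k$ is a symmetric $k$-linear form. Cauchy's estimate bounds $F_k(y,\dots,y)$ on each set by $z_0^{-k}$ times the corresponding bound above. Both sets are absolutely convex. The polarization formula therefore extends these bounds to $k$ different arguments from the same set, at the price of a factor $k^k/k!\le e^k$. With $\Sigma=j_1+\dots+j_k$, we obtain

$$|F_k(\zeta_{j_1},\dots,\zeta_{j_k})|\le C^kn^\eta\min\{n^{-\alpha}2^{s\Sigma},\,2^{-\Sigma/2}\}\le C^kn^{-\eta}2^{-\Sigma/4}.$$

The last step bounds the minimum by the geometric mean with weights $\vartheta$ and $1-\vartheta$. Summing over $j_1,\dots,j_k$ gives $|F_k(\zeta,\dots,\zeta)|\le C_3^kn^{-\eta}$. Summing over $k$ proves (4.6) with $c_2=1/(2C_3)$. □

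**Lemma 5.** *Let $s>0$, $0<a<\min\{\gamma,1/(2s+1)\}$ and $1\le P\le n^a$. Every estimator of $r(1)$ has error at least $c'P\delta$, with probability at least $c'$, at some member of $\mathcal M(P)$. Here $c'>0$ does not depend on $n$ or $P$.*

*Proof.* Place $N\asymp1/h$ disjoint cells of the above form in $[0,1]$, and put $\pi=P/(4N)$. Choose $0<\alpha<1/(2s+1)-a$, so that $\pi n^\alpha\to0$. Let $\nu$ be given by Lemma 4, for a small constant $c$. Then $\pi\|\nu\|\to0$.

We draw the mean vectors of the cells independently, according to one of two priors.

- The prior $\Pi_0$ uses the measure $\pi\nu_+$, with the remaining mass at 0.
- The prior $\Pi_1$ uses $\pi\nu_-$, together with mass $\pi$ at $c\zeta$, and puts the remaining mass at 0. A cell receiving the extra atom $c\zeta$ is called *marked*.

Integrating the approximation in Lemma 4 gives $|1-\nu(\mathbb R^{2w})|\le1/n$. So the two marginal laws of one cell differ by at most $2\pi/n$ in $L^1$. The marginal laws of all the data differ by at most $2N\pi/n\to0$.

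Next we specify $r$ and $\psi$. In an unmarked cell, a vector in $\mathcal B$ is realized by its smooth function and assigned to $r$. Any other vector $y$ is realized by a step function with fewer than $J(y)$ jumps that vanishes outside the cell, and is assigned to $\psi$. The expected total number of these jumps is at most $2N\pi n^{-\eta}=o(P)$. With probability tending to 1, there are at most $P/2$ of them.

In a marked cell, $c\zeta$ is the sum of a jump of size $2c\delta$, assigned to $\psi$, and a smooth descent of height $2c\delta$, assigned to $r$. For $s\ge1$ and small $c$, the sum of the descents always belongs to $\mathcal H(s,L/2)$, because their derivatives have disjoint supports.

For $s<1$ we also need the marked cells to be spread out. For $k\le N$ we have $\pi k^{1-s}\le CP\delta\le n^{-b}$, for some $b>0$. The probability that $k$ given consecutive cells include at least $Dk^s$ marked cells is at most $(e\pi k^{1-s}/D)^{Dk^s}$. For a large constant $D$, a union bound shows that no such group of cells exists, with probability tending to 1. The descents then sum to a member of $\mathcal H(s,L/2)$ if $c$ is small.

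Under $\Pi_0$ we have $r(1)=0$, and $(r,\psi)\in\mathcal M(P)$ with probability tending to 1. Under $\Pi_1$ we have $r(1)=-2c\delta X$, where $X$ is binomial with parameters $N$ and $\pi$. There is $c_4>0$ such that

$$\Pr\big(P/8\le X\le\max\{1,P/2\}\big)\ge c_4.$$

This follows from Chebyshev's inequality for large $P$, and from the Poisson limit for bounded $P$. So, with $\Pi_1$-probability at least $c_4-o(1)$, we have both $(r,\psi)\in\mathcal M(P)$ and $r(1)\le-cP\delta/4$.

Suppose that an estimator has error less than $cP\delta/8$ with probability at least $1-c_4/4$ throughout $\mathcal M(P)$. The probability that it falls below $-cP\delta/8$ is then at most $c_4/4+o(1)$ under $\Pi_0$, and at least $3c_4/4-o(1)$ under $\Pi_1$. This contradicts the closeness of the marginal laws. □

**Proof of Theorem 2.** In case (ii) we have $3\gamma\le1$, so $R_n(P)\le CP\delta$. Also $\gamma\le1/(2s+1)$, so Lemma 5 applies.

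In case (i), put $a=1/(4s+2)$. For $P=1$, Lemma 5 suffices. For $2\le P\le n^a$, Lemmas 3 and 5 give the two terms of $R_n(P)$. For $P>n^a$, the inequality $3\gamma>1$ gives $R_n(P)\le C\tau^\gamma$, and Lemma 3 suffices. □

**Proof of Theorem 3.** The quantity $P_n^3/(n\log2P_n)$ tends to 0 exactly when $P_n=o((n\log n)^{1/3})$. Necessity therefore follows from the linear case of Lemma 3. For $s>1$, sufficiency follows from Theorem 1, since $\gamma>1/3$.

It remains to prove sufficiency for $s=1$. Put

$$g=(n\log n)^{-1/3},\qquad w=\lceil ng\rceil,\qquad \kappa_n=\max\{(P_ng)^{1/3},1/\log n\},\qquad \Omega=\kappa_n/g.$$

Then $\kappa_n\to0$. Let $\bar Y_b$ be the mean of the $b$th block of $w$ consecutive observations, and define

$$\check r(x)=\Omega^{-1}e^{\Omega^2\hat\sigma^2/w}\sum_{b\ge1:\,(b+1)w\le nx}\sin\big(\Omega(\bar Y_{b+1}-\bar Y_b)\big).$$

There are at most $1/g$ summands. Since $\Omega^2/w\le\kappa_n^2\log n$, the exponential factor is $n^{o(1)}$ with high probability. By Lemma 1(b), replacing $\hat\sigma$ by $\sigma$ changes $\check r$ uniformly by at most $n^{-1/20+o(1)}$. Make this replacement.

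The terms of $\check r$ are now 1-dependent and bounded by $gn^{o(1)}$. Kolmogorov's maximal inequality, applied separately to even and odd $b$, gives

$$\|\check r-E\check r\|_\infty=O_p(g^{1/2}n^{o(1)}).$$

By Lemma 1(c), the $b$th term has mean

$$\Omega^{-1}\big\{\sin\big(\Omega E(\bar Y_{b+1}-\bar Y_b)\big)+O(n^{-1/4})\big\}.$$

The remainders total $O(n^{-1/4}\log n)$.

Let $a_b$ be the difference between the means of $r$ over blocks $b+1$ and $b$, so that $|a_b|\le Cg$. For all but at most $2P_n$ indices, $E(\bar Y_{b+1}-\bar Y_b)=a_b$. For these indices,

$$|\Omega^{-1}\sin(\Omega a_b)-a_b|\le C\kappa_n^2g.$$

Each exceptional index contributes an error of at most $C/\Omega$, and these errors total at most $CP_ng/\kappa_n\le C\kappa_n^2$. Finally, the $a_b$ telescope to $r(x)+O(g)$. Hence $\|E\check r-r\|_\infty\le C\kappa_n^2+o(1)$, which completes the proof. □
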